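# A Short Proof of the Complexity Classification of Refugee Housing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knop and Schierreich classified the complexity of housing refugees on the empty vertices of a graph under anonymous, hedonic, and diversity preferences. We give a simpler proof of the classification in their summary table, with hedonic and diversity preferences encoded by circuits. For anonymous preferences, one dynamic program replaces their case analysis for maximum degree two and the integer programming in their XP algorithms. One reduction from Clique gives W[1]-hardness for the number of inhabitants, the vertex cover number, and the tree-width, without using the hardness of Unary Bin Packing. It also removes a logarithm from their tree-width bound: time $f(\mathrm{tw})\,n^{o(\mathrm{tw})}$ is impossible unless $k$-Clique on $N$ vertices can be solved in time $g(k)N^{o(k)}$.

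## 1 Introduction

A town that has agreed to receive displaced people must still decide which vacant homes they will move into. The decision matters to the newcomers and to their future neighbors. Knop and Schierreich [13] model the town as a graph in which *inhabitants* occupy some vertices. *Refugees* must be placed on other vertices so that everybody approves of their neighborhood.

The model has three variants. In the anonymous one (ARH), inhabitants care only about how many refugees live next to them. In the hedonic one (HRH), both groups care about who their neighbors are. In the diversity one (DRH), they care about the proportions of different types among their neighbors.

The main result of [13] is the complexity classification summarized in its Table 1 and proved there in a series of separate theorems. We collect it in one statement. Here $R$ is the set of refugees and $I$ is the set of inhabitants. The graph has $n$ vertices, vertex cover number $\mathrm{vc}$, and tree-width $\mathrm{tw}$.

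**Theorem 1** (Knop and Schierreich [13]). *Let hedonic and diversity preferences be given by circuits.*

- **(a)** *ARH is solvable in polynomial time for maximum degree at most 2. It is NP-complete for maximum degree 3, even if all inhabitants approve intervals.*
- **(b)** *Parameterized by $|R|$, all three problems are in XP and W[2]-hard. For ARH, hardness holds even with intervals.*
- **(c)** *ARH is in XP and W[1]-hard for each of $|I|$ and $\mathrm{vc}$, and W[1]-hard for $\mathrm{tw}$.*
- **(d)** *HRH and DRH are NP-complete even if $|I|=\mathrm{vc}=\mathrm{tw}=1$. DRH is also NP-complete on bipartite graphs with two types and one approved palette per agent.*
- **(e)** *Parameterized by $|R|+|I|$, ARH and HRH are in FPT. DRH is in XP, and is W[1]-hard even with one approved palette per agent.*
- **(f)** *Let $f$ be computable. Unless the Exponential-Time Hypothesis (ETH) fails, none of the three problems is solvable in time $f(|R|)\,n^{o(|R|)}$. Under the same condition, ARH is solvable neither in time $f(p)\,n^{o(\sqrt p)}$ for $p\in\{|I|,\mathrm{vc}\}$ nor in time $f(\mathrm{tw})\,n^{o(\mathrm{tw}/\log \mathrm{tw})}$.*

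### 1.1 Our Contribution

We prove all of Theorem 1, importing only textbook hardness results. Most of the original proof concerns ARH, and our simplification is concentrated there.

| Result for ARH | Argument in [13] | Here |
|---|---|---|
| Maximum degree 2 | Two dynamic programs, six approval cases, separate treatment of cycles | Lemma 4 |
| XP for inhabitants and for vertex cover | Guessing, then integer programming [6] | Lemma 4 |
| FPT for all agents | A separate enumeration | Lemma 4 |
| Hardness for inhabitants and for vertex cover | Vertex gadgets, edge gadgets, and incidence checks | Theorem 7 |
| Hardness for tree-width | A second construction, plus the Unary Bin Packing theorem [10] | Theorem 7 |

The largest saving is in the last row. The lower bound of [10] has a substantial proof of its own and rests in turn on Marx's theorem on Subgraph Isomorphism [15]. We replace this chain by the fact that numbers of variance zero are all equal. The resulting construction has one kind of block and settles all three parameters together.

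The remaining parts of Theorem 1 already had short proofs. We include them with attribution and claim only small economies for them. The additional results of [13] that lie outside its table, such as the FPT algorithms for interval preferences, are not treated here.

Refutations of ETH were announced in 2026; see [16]. We therefore prove (f) in a form that does not mention ETH: each of the listed algorithms would solve Clique or Dominating Set in time $g(k)N^{o(k)}$. For tree-width, this holds even with the exponent $o(\mathrm{tw})$.

### 1.2 Related Work

Schierreich [17] studies ARH when every approval set is an interval starting at zero. He proves NP-hardness for maximum degree three by subdividing the edges of an Independent Set instance. Our argument for that case is the complementary form of his and is no simpler. He also obtains W[1]-hardness for tree-width in this restricted model, which our construction does not give. Bringmann, Dürr, and Węgrzycki [3] removed the logarithm from the ETH bound for Bin Packing by a reduction from 3-SAT.

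The ingredients of Theorem 7 are known, and our contribution is to combine them for this problem. Storing a number as the occupancy of a block, with isolated vertices for the surplus, comes from [13], which follows [12]. The $k\times k$ array with consistent rows and columns is Marx's tiling idea [14]. Testing many equalities with a single sum goes back to Behrend's convexity argument [2] and is used in [10] and by Abboud, Lewi, and Williams [1]. The latter's reduction from Clique to $k$-SUM is the closest model for ours. The version with labels and their squares also appears in [9, Appendix D.3].

Lemma 4 is standard dynamic programming along a vertex ordering. Related programs for the restricted model appear in [17].

## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Sets of this form are *intervals*.

### 2.1 Graph Theory

Graphs are finite, simple, and undirected. We write $N_G(v)$ for the set of neighbors of $v$ in $G$.

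### 2.2 Refugee Housing

An instance has a graph $G=(V,E)$, called the *topology*, a set $I$ of inhabitants, and a set $R$ of $m\ge1$ refugees. Members of $I\cup R$ are *agents*. Inhabitants live on distinct vertices, with which we identify them. The vertices of $V_U=V\setminus I$ are *empty*, and $|V_U|\ge m$. A *housing* is an injection $R\to V_U$.

Anonymous preferences are given as lists. For hedonic preferences, [13] uses oracles. To give NP-completeness a precise meaning, we take each hedonic or diversity approval set to be a Boolean circuit in the input. Our algorithms use these circuits only as oracles, and our reductions produce circuits of size polynomial in $n$.

In every variant, a housing can be checked in polynomial time, and there are at most $n^m$ housings. Hence **all three problems are in NP, and in XP for $|R|$ and for $|R|+|I|$**.

### 2.3 Parameterized Complexity

For a parameter $p$ and input length $L$, the class FPT allows time $f(p)L^{O(1)}$ and XP allows time $f(p)L^{g(p)}$. Throughout, $f$ and $g$ are computable, and time bounds are taken to be nondecreasing in the parameter. See [5] for parameterized reductions and the W-hierarchy. We rely on the following facts, where $k$ is the solution size and $N$ is the number of vertices.

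**Theorem 2.**

1. *SAT and Dominating Set are NP-complete [7], as is Vertex Cover on graphs of maximum degree 3 [8].*
2. *Parameterized by $k$, Clique is W[1]-hard and Dominating Set is W[2]-hard [5].*
3. *If Clique or Dominating Set is solvable in time $g(k)N^{o(k)}$, then ETH fails [4].*

### 2.4 Structural Parameters

A vertex cover is a set of vertices meeting every edge. Forests have tree-width at most one, and adding a vertex raises the tree-width by at most one.

For an ordering $v_1,\dots,v_n$ of $V$, let $P_t=\{v_1,\dots,v_t\}$. The *frontier* $F_t$ consists of the vertices of $P_t$ that have a neighbor outside $P_t$. The *width* of the ordering is $\max_t|F_t|$. The least possible width equals the path-width [11], although we do not need this fact.

## 3 Anonymous Preferences

Here only the set of vertices given to refugees matters.

**Definition 3.** In ARH, each inhabitant $h$ has a non-empty approval set $A_h\subseteq[0,\deg(h)]$. The task is to decide whether some $S\subseteq V_U$ with $|S|=m$ satisfies $|N_G(h)\cap S|\in A_h$ for all $h\in I$.

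We begin with the algorithm.

**Lemma 4.** *Given an ordering of width $w$, ARH can be decided in time $(m+1)^{w+1}n^{O(1)}$.*

*Proof.* For $S\subseteq V_U$, the *load* of an inhabitant $h$ is $|N_G(h)\cap S|$. The load of an empty vertex is 1 if it lies in $S$, and 0 otherwise. Call $S$ *$t$-feasible* if $S\subseteq P_t$, $|S|\le m$, and every inhabitant in $P_t\setminus F_t$ approves its load. The *record* of such a set consists of $|S|$ and the loads on $F_t$. All entries lie in $[0,m]$, so there are at most $(m+1)^{w+1}$ records for each $t$.

We compute the records for $t=0,\dots,n$, starting from the empty set. Choosing $v_{t+1}$ changes no load in $P_t\setminus F_t$, and $F_{t+1}\subseteq F_t\cup\{v_{t+1}\}$. The $(t+1)$-feasible sets are therefore exactly those obtained as follows:

1. Take a $t$-feasible set and, if $v_{t+1}$ is empty, optionally add it.
2. Check that the size is at most $m$ and that every inhabitant in $(F_t\cup\{v_{t+1}\})\setminus F_{t+1}$ approves its load.

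Every earlier neighbor of $v_{t+1}$ lies in $F_t$. Thus the old record and the choice in step 1 determine the new size and all new loads on $F_t\cup\{v_{t+1}\}$. These give the outcome of step 2 and the new record in polynomial time.

Finally, $F_n=\emptyset$, so a solution exists exactly when some record for $t=n$ has size entry $m$. ∎

The algorithmic claims now follow by choosing an ordering.

**Theorem 5.** *ARH is solvable in polynomial time for maximum degree at most 2. It is in XP for $\mathrm{vc}$ and for $|I|$, and in FPT for $|R|+|I|$.*

*Proof.* If the maximum degree is at most 2, list the components one after another, each along its path or cycle. Only the first and the latest vertex of the current component can be in a frontier, so $w\le2$.

If a vertex cover $C$ is listed first, every frontier is contained in $C$. Exhaustive search finds a minimum vertex cover in time $n^{\mathrm{vc}+O(1)}$, which gives the claim for $\mathrm{vc}$.

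Edges between empty vertices affect no load. After they are deleted, $I$ is a vertex cover. The resulting time $(m+1)^{|I|+1}n^{O(1)}$ gives the last two claims. ∎

Turning to hardness, we first merge the subdivision argument of [17] with the Dominating Set reduction of [13].

**Theorem 6.** *Even if all inhabitants approve intervals, ARH is NP-hard for maximum degree 3 and, on general topologies, W[2]-hard for $|R|$. An $f(|R|)\,n^{o(|R|)}$ algorithm would solve Dominating Set in time $g(k)N^{o(k)}$.*

*Proof.* Let $\mathcal Y$ be a family of non-empty subsets of a set $X$, and let $k\in[|X|]$. Use the incidence graph as the topology. The elements of $X$ are empty, each $Y\in\mathcal Y$ is an inhabitant approving $[1,|Y|]$, and there are $k$ refugees. The solutions are exactly the $k$-subsets of $X$ that meet every member of $\mathcal Y$.

If $\mathcal Y$ is the edge set of a graph on $X$ of maximum degree 3, the solutions are its vertex covers of size $k$, and the topology has maximum degree 3. If $\mathcal Y$ consists of the closed neighborhoods of a graph on $X$, the solutions are its dominating sets of size $k$. In that case $n\le 2N$ and $|R|=k$. ∎

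We come to the main construction. An inhabitant adjacent to several blocks of empty vertices sees only their total occupancy. A total cannot distinguish the labels $1,3$ from $2,2$, but the total of their squares can. We therefore store every label together with its square.

**Theorem 7.** *Clique reduces in polynomial time to ARH, with general approval sets, so that $\mathrm{vc}\le|I|=k^2+2k$ and $\mathrm{tw}\le2k+1$. Hence ARH is W[1]-hard for each of these parameters. An algorithm with running time $f(|I|)\,n^{o(\sqrt{|I|})}$, $f(\mathrm{vc})\,n^{o(\sqrt{\mathrm{vc}})}$, or $f(\mathrm{tw})\,n^{o(\mathrm{tw})}$ would solve Clique in time $g(k)N^{o(k)}$.*

*Proof.* Let $(H,k)$ be a Clique instance with $V(H)=[N]$. We may assume that $H$ has an edge and that $2\le k\le N$. Put $B=kN^2+1$. For digits $a,b,c,d\in[0,B-1]$ and vertices $u,v\in[N]$, write

$$\langle a,b,c,d\rangle=a+bB+cB^2+dB^3,\qquad \operatorname{code}(u,v)=\langle u,u^2,v,v^2\rangle .$$

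By the choice of $B$, adding $k$ codes produces no carries.

For each $(i,j)\in[k]^2$, create a block $S_{ij}$ of $B^4$ empty vertices. Add the following inhabitants, where $*$ stands for an arbitrary digit.

| Inhabitant | Adjacent to | Approves |
|---|---|---|
| Guard of cell $(i,i)$ | $S_{ii}$ | $\operatorname{code}(v,v)$ for $v\in[N]$ |
| Guard of cell $(i,j)$, $i\ne j$ | $S_{ij}$ | $\operatorname{code}(u,v)$ whenever $\{u,v\}\in E(H)$ |
| Guard of row $i$ | $S_{i1}\cup\dots\cup S_{ik}$ | $\langle kx,kx^2,*,*\rangle$ for $x\in[N]$ |
| Guard of column $j$ | $S_{1j}\cup\dots\cup S_{kj}$ | $\langle *,*,ky,ky^2\rangle$ for $y\in[N]$ |

There are $m=k^2B^4$ refugees, and we add $m$ isolated empty vertices. Every approved number is below $B^4$, and hence below the degree of its guard. Since $k\le N$ and $B\le N^3+1$, the construction takes polynomial time.

Suppose that $x_1,\dots,x_k$ form a clique. House $\operatorname{code}(x_i,x_j)$ refugees in $S_{ij}$ and the rest on isolated vertices. Every cell guard approves. The guard of row $i$ sees $\langle kx_i,kx_i^2,*,*\rangle$ refugees, and the guard of column $j$ sees $\langle *,*,kx_j,kx_j^2\rangle$. These guards approve as well.

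Conversely, take a solution. By the cell guards, each $S_{ij}$ holds $\operatorname{code}(u_{ij},v_{ij})$ refugees for some $u_{ij},v_{ij}\in[N]$. As there are no carries, the guard of row $i$ provides an $x_i\in[N]$ with $\sum_j u_{ij}=kx_i$ and $\sum_j u_{ij}^2=kx_i^2$. Therefore

$$\sum_{j=1}^k (u_{ij}-x_i)^2=kx_i^2-2x_i\cdot kx_i+kx_i^2=0,$$

and $u_{ij}=x_i$ for all $j$. In the same way, the guard of column $j$ provides a $y_j$ with $v_{ij}=y_j$ for all $i$. The diagonal cells give $x_i=y_i$. The other cells then give $\{x_i,x_j\}\in E(H)$ for all $i\ne j$. Since $H$ has no loops, $x_1,\dots,x_k$ are distinct and form a clique.

The $k^2+2k$ inhabitants cover all edges. Deleting the $2k$ row and column guards leaves stars and isolated vertices, so $\mathrm{tw}\le2k+1$. Finally, $n=N^{O(1)}$, and each of $\sqrt{|I|}$, $\sqrt{\mathrm{vc}}$, and $\mathrm{tw}$ is $O(k)$. Each of the three running times is thus $g(k)N^{o(k)}$ on these instances. ∎

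## 4 Hedonic Preferences

We next let identities matter. The arguments of this section are those of [13].

**Definition 8.** In HRH, each inhabitant approves some subsets of $R$, and each refugee approves some subsets of $I$. The task is to decide whether there is a housing in which every agent approves its set of neighbors from the other group.

**Theorem 9.** *ARH reduces in polynomial time to HRH with the same topology and agents. HRH is NP-hard even if $|I|=\mathrm{vc}=\mathrm{tw}=1$, and it is in FPT for $|R|+|I|$.*

*Proof.* For the reduction, let refugees approve everything, and let inhabitant $h$ approve the sets whose size lies in $A_h$.

For hardness, take a formula with $m$ variables. The topology is a star with $m$ leaves together with $m$ isolated vertices. Each variable is a refugee who approves everything. The only inhabitant lives at the center. It approves a set of variables if making exactly these variables true satisfies the formula. Any set of refugees can be the set housed on the leaves, so a solution exists exactly when the formula is satisfiable.

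For the algorithm, divide the empty vertices into at most $2^{|I|}$ classes according to their adjacent inhabitants. Whether a housing is a solution depends only on the class assigned to each refugee. There are at most $2^{|I||R|}$ such assignments, and we test each one that overfills no class. ∎

## 5 Diversity Preferences

In the last variant, neighbors from both groups count.

**Definition 10.** In DRH, the agents are partitioned into types $T_1,\dots,T_\tau$. The *palette* of a set $Z$ of agents is $(|Z\cap T_i|/|Z|)_{i\in[\tau]}$, or the zero vector if $Z$ is empty. Each agent approves some palettes. The task is to decide whether there is a housing in which every agent approves the palette of its neighboring agents.

The first two arguments below follow [13]. The third is their Clique reduction with the colors and inhabitants removed.

**Theorem 11.** *HRH reduces in polynomial time to DRH with the same topology and agents. With one approved palette per agent, DRH is NP-hard on bipartite topologies with two types. With one approved palette per agent and arbitrarily many types, it is W[1]-hard for $|R|+|I|$.*

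*Proof.* For the reduction, give every agent its own type. The nonzero entries of a palette then identify the neighbors. An agent's new circuit selects those from the other group and applies its old circuit.

For two types, take the incidence graph built from Dominating Set in Theorem 6, with its $k$ refugees. Inhabitants have type $T_1$ and approve only $(0,1)$. Refugees have type $T_2$ and approve only $(1,0)$. Every empty vertex has a neighbor, and all its neighbors are inhabitants, so refugees always approve. An inhabitant approves exactly when a refugee is adjacent to it. The solutions are again the dominating sets of size $k$.

For the last claim, take a Clique instance $(H,k)$ with $2\le k\le N$. Use $H$ as the topology, with no inhabitants and $k$ refugees of distinct types. Each refugee approves only the palette with 0 for its own type and $1/(k-1)$ for every other type. All refugees approve exactly when they are pairwise adjacent, and $|R|+|I|=k$. ∎

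*Proof of Theorem 1.* Section 2.2 gives membership in NP, and in XP for $|R|$ and $|R|+|I|$. Part (a) follows from Theorems 5 and 6. Part (b) follows from Theorem 6 through the reductions in Theorems 9 and 11, which preserve $n$ and $|R|$. Part (c) follows from Theorems 5 and 7, part (d) from Theorems 9 and 11, and part (e) from Theorems 5, 9, and 11.

For (f), Theorems 6 and 7 and the same two reductions turn each listed algorithm into a $g(k)N^{o(k)}$ algorithm for Dominating Set or Clique. Theorem 2(3) then applies. ∎

## 6 Conclusions

The longer arguments behind the classification reduce to one pass along a vertex ordering and one array of blocks. These two match in the following sense. In Theorem 7, list the row and column guards first, then each cell guard followed by its block, and the isolated vertices last. This ordering has width at most $2k+1$. Hence Lemma 4 cannot be improved to time $f(w)\,n^{o(w)}$ unless Clique is solvable in time $g(k)N^{o(k)}$.

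For the number of inhabitants, our proof leaves the same gap as [13], between exponents of order $\sqrt{|I|}$ and $|I|$.

## References

1. A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. *ESA*, 2014. arXiv:1311.3054.
2. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
3. K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.
4. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
5. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
6. F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.
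7. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1, 1976.
9. *Geometric graph editing on the line with prescribed proximity counts*. arXiv:2612.07972, 2026.
10. K. Jansen, S. Kratsch, D. Marx, and I. Schlotter. Bin packing with fixed number of bins revisited. *J. Comput. Syst. Sci.* 79, 2013.
11. N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Inf. Process. Lett.* 42, 1992.
12. D. Knop, M. Koutecký, T. Masařík, and T. Toufar. Simplified algorithmic metatheorems beyond MSO: treewidth and neighborhood diversity. *Log. Methods Comput. Sci.* 15, 2019.
13. D. Knop and Š. Schierreich. Host community respecting refugee housing. arXiv:2302.13997, revised full version. Extended abstract in *AAMAS*, 2023.
14. D. Marx. On the optimality of planar and geometric approximation schemes. *FOCS*, 2007.
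15. D. Marx. Can you beat treewidth? *Theory Comput.* 6, 2010.
16. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
17. Š. Schierreich. Towards more realistic models for refugee integration: anonymous refugee housing with upper-bounds. arXiv:2308.09501, 2023.
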